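# Minimax Rates for Nonparametric Regression under Diminishing Returns on the Unit Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how well a bounded regression function on $[0,1]^p$ can be estimated when it is only known to be concave in each regressor separately. For fixed $p$, Gaussian errors and a design density bounded away from zero and infinity, the minimax mean integrated squared error has exact order $n^{-4/(p+4)}$ if $p\le 4$ and $n^{-3/(p+2)}$ if $p\ge 5$. Diminishing returns therefore give the same rate as joint concavity in up to four dimensions, and a slower one thereafter. If the design density is also Lipschitz, the clipped Nadaraya-Watson estimator smoothed by the beta kernel attains the minimax $L_1$ rate on the whole cube, whereas conventional fixed-bandwidth smoothers do not. When $p$ grows and the design is uniform, a truncated product beta kernel is consistent if $p=o\{(\ln n/\ln\ln n)^2\}$, and no estimator is consistent uniformly over the class if $p$ is at least of order $(\ln n)^2$.

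**JEL Classification Codes:** C13; C14.

**MSC Codes:** 62G08; 62G20; 62C20.

**Keywords:** Axial concavity; beta kernel; curse of dimensionality; metric entropy; minimax rates; shape restrictions.

## 1 Introduction

Regressors in economics are often shares, rates or other bounded quantities, and the beta kernel of Chen (1999) was designed for such data. Hirukawa, Murtazashvili and Prokhorov (2022), HMP hereinafter, obtain uniform convergence rates for estimators smoothed by this kernel on $[0,1]^p$. On a fixed inner cube they recover the rate $(\ln n/n)^{2/(p+4)}$ of Stone (1982). Their results require two derivatives and stop short of the boundary. Economic theory, however, seldom supplies derivatives. It supplies shapes, and in the empirical example of HMP, a regression of log earnings on experience, the shape is concavity. With several regressors the corresponding hypothesis is the law of diminishing returns: the response is concave in each input when the others are held fixed.

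This paper asks what can be learned from that hypothesis alone, over the entire cube. Let
$$
\mathcal A_p:=\{m:[0,1]^p\to[0,1]\ :\ m\text{ is measurable and concave in each coordinate}\},
$$
and let $\mathcal A_p^{\uparrow}$ consist of those members that are also nondecreasing in each coordinate. These functions may have kinks, and their slopes may diverge at the boundary. They need not be concave. For instance, the Cobb-Douglas function $\prod_jx_j^{a_j}$ with $0<a_j\le1$ lies in $\mathcal A_p^\uparrow$, but it is concave only if $\sum_ja_j\le1$.

The beta kernel and its product version are
$$
K_{B(x,b)}(u)=\frac{u^{x/b}(1-u)^{(1-x)/b}}{B\{x/b+1,(1-x)/b+1\}},\qquad
\mathbb K_{B(\mathbf x,b)}(\mathbf u)=\prod_{j=1}^pK_{B(x_j,b)}(u_j),
$$
for $u,x\in[0,1]$ and $b>0$. The product form suits $\mathcal A_p$, because Jensen's inequality can be applied to one coordinate at a time.

Our contributions are as follows. First, we find the exact minimax rate under squared error in every fixed dimension, for Gaussian errors and a design density bounded above and below. For bounded and jointly concave functions on the cube the rate is $n^{-4/(p+4)}$ (Guntuboyina and Sen, 2013; Han and Wellner, 2016), although least squares does not attain it when $p\ge5$ (Kur et al., 2024). Coordinate-wise concavity is discussed under the name of axial concavity by Ki and Guntuboyina (2025), but to our knowledge its minimax rate has not been determined for any $p\geq2$. We show that the rate equals $n^{-4/(p+4)}$ for $p\le4$ and $n^{-3/(p+2)}$ for $p\ge5$. No logarithmic factor appears, even in the critical dimension four. The metric entropy of the class follows as a by-product.

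Second, we show that the beta kernel estimator of HMP is rate optimal without any smoothness of the regression function. Existing minimax results for this kernel (e.g., Bertin and Klutchnikoff, 2011) concern Hölder classes, on which standard boundary-corrected smoothers are optimal as well. On $\mathcal A_p$, with a Lipschitz design density, the clipped beta kernel estimator attains the minimax $L_1$ rate $n^{-2/(p+4)}$. Fixed-bandwidth smoothers with the usual weight bounds cannot do better than $n^{-1/(p+2)}$.

Third, for a uniform design we locate the dimension at which estimation breaks down, up to a power of $\ln\ln n$. The fixed-dimension rates suggest the threshold $p\approx\ln n$, but the true one is $p\approx(\ln n)^2$. A square-root law of this kind is known for monotone functions (Bshouty and Tamon, 1996; Kunsch, 2017) and for convex sets in Gaussian space (Klivans, O'Donnell and Servedio, 2008). Our upper bound uses neither monotonicity nor joint concavity. Our lower bound holds even if monotonicity and diminishing returns are imposed together.

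Several ideas are borrowed. Adaptive dyadic partitions go back to Birman and Solomyak (1967), and their penalized selection to Donoho (1997). Away from the boundary and for $p\le3$, our upper bound could also be derived from the standard theory of Besov balls. The counting argument for $p=4$ is in the spirit of Cohen et al. (1999). Grading the cube toward its boundary is used for convex functions by Guntuboyina and Sen (2013) and Bonito et al. (2026). The $L_1$ bias bound parallels the approximation theory of Bernstein-type operators (Ditzian and Totik, 1987). The high-dimensional lower bound adapts the random monotone functions of Talagrand (1996).

Section 2 gives the minimax rate in a fixed dimension and an estimator that attains it. Section 3 treats the beta kernel, Section 4 lets the dimension grow, and Section 5 concludes. Proofs are collected in the Appendix.

We write $\|\cdot\|_q$ for the Lebesgue $L_q$ norm on $[0,1]^p$, and $|\cdot|$ for the volume or the cardinality of a set. We put $\delta(u):=\min\{u,1-u\}$. To *clip* an estimator is to replace its value $y$ by $\min\{1,\max\{0,y\}\}$. A function is *multilinear* if it is affine in each coordinate. The notation $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from zero and infinity. Positive constants $c$ and $C$ never depend on $n$ or $m$. They may depend on $p$ and on the constants in the assumptions, except in Section 4 and its proofs, where they do not depend on $p$.

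## 2 Main Results

### 2.1 The Minimax Rate in a Fixed Dimension

We impose the following conditions.

**Assumption 1.** $\{(Y_i,\mathbf X_i)\}_{i=1}^n$ are i.i.d., and $Y_i=m(\mathbf X_i)+\varepsilon_i$, where $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $\mathbf X_i$ and $\sigma>0$.

**Assumption 2.** $\mathbf X_i$ has a density $f$ on $[0,1]^p$ with $C_0^{-1}\le f\le C_0$.

Uniform consistency on the whole cube is impossible over $\mathcal A_p^\uparrow$, since the functions $1$ and $\min\{1,x_1/\epsilon\}$ cannot be told apart when $n\epsilon$ is small. We therefore consider the integrated risks
$$
R_q(\mathcal F):=\inf_{\hat m}\ \sup_{m\in\mathcal F}E\|\hat m-m\|_q^q,\qquad q=1,2,
$$
where the infimum runs over all estimators. Define
$$
\gamma_p:=\min\left\{\frac4{p+4},\frac3{p+2}\right\}.
$$

**Theorem 1.** *Let $p\ge1$ be fixed and let Assumptions 1 and 2 hold. Then, for $\mathcal F=\mathcal A_p$ and for $\mathcal F=\mathcal A_p^\uparrow$,*
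$$
R_2(\mathcal F)\asymp n^{-\gamma_p}=\begin{cases}n^{-4/(p+4)}&\text{if }p\le4,\\ n^{-3/(p+2)}&\text{if }p\ge5,\end{cases}
\qquad\text{and}\qquad R_1(\mathcal F)\ge c\,n^{-2/(p+4)}.
$$

The change at $p=4$ comes from diagonal kinks. Suppose that $m$ has a kink along the hyperplane $\sum_jx_j=p/2$, rounded at scale $h$. Near the kink, all $p$ pure second derivatives are negative and of order $1/h$. Coordinate-wise concavity then leaves room for about $h^{1-p}$ unrelated bumps of height $h$. Joint concavity would forbid these bumps, because the kink provides no curvature along the hyperplane. For $p\ge5$ they are the hardest part of the problem.

Two-step semiparametric procedures commonly require a first step with $L_2$ error $o(n^{-1/4})$. By Theorem 1, diminishing returns alone deliver such a first step, without trimming, exactly when $p\le3$. The condition on $p$ is the same as under twice differentiability.

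The theorem also yields the size of the class. Let $N(\epsilon,\mathcal A_p)$ be the smallest number of $L_2$ balls of radius $\epsilon$ that cover $\mathcal A_p$.

**Corollary 1.** *For fixed $p$, as $\epsilon\to0$,*
$$
\ln N(\epsilon,\mathcal A_p)\asymp\epsilon^{-\max\{p/2,\ 2(p-1)/3\}}.
$$

For jointly concave functions the exponent is $p/2$ in every dimension.

### 2.2 An Estimator Attaining the Rate

The estimator uses smaller cells near the boundary, as the beta kernel does, and refines them further where the data call for it. A *basic box* is a product of $p$ intervals, each of the form
$$
[2^{-r-1},2^{-r})\quad\text{or}\quad[1-2^{-r},1-2^{-r-1}),\qquad r\ge1.
$$
The basic boxes partition $(0,1)^p$. To *split* a box is to halve all of its sides, which produces $2^p$ boxes.

An *admissible partition* $\mathcal P$ is obtained from the basic boxes of volume at least $(\ln n)^2/n$ by repeated splitting, subject to every cell having volume at least $(\ln n)^2/n$. Let $\mathcal S(\mathcal P)$ be the space of functions that are multilinear on each cell of $\mathcal P$ and vanish elsewhere. Given a constant $\bar\sigma\ge\sigma$, let $\hat g$ minimize
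$$
\sum_{i=1}^n\{Y_i-g(\mathbf X_i)\}^2+2^{p+3}\bar\sigma^2|\mathcal P| \tag{1}
$$
over admissible $\mathcal P$ and $g\in\mathcal S(\mathcal P)$. Let $\hat m_D$ be the clipped version of $\hat g$.

**Theorem 2.** *Let $p$ be fixed and let Assumptions 1 and 2 hold. Then*
$$
\sup_{m\in\mathcal A_p}E\|\hat m_D-m\|_2^2\le Cn^{-\gamma_p}.
$$

The estimator does not use $f$. Since (1) is additive over cells, it is minimized by pruning a forest with at most $2n$ nodes from the bottom up.

## 3 Applications of the Beta Kernel

### 3.1 Optimality of the Nadaraya-Watson Estimator

Under absolute error, no data-driven refinement is needed. Following HMP, put
$$
\hat g_B(\mathbf x):=\frac1n\sum_{i=1}^nY_i\mathbb K_{B(\mathbf x,b)}(\mathbf X_i),\qquad
\hat f_B(\mathbf x):=\frac1n\sum_{i=1}^n\mathbb K_{B(\mathbf x,b)}(\mathbf X_i).
$$
Let $\hat m_B$ be the clipped version of $\hat g_B/\hat f_B$.

**Assumption 3.** The density $f$ is Lipschitz continuous.

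**Theorem 3.** *Let $p$ be fixed, let Assumptions 1-3 hold, and let $0<b\le1/p$. Then*
$$
\sup_{m\in\mathcal A_p}E\|\hat m_B-m\|_1\le C\left\{b+(nb^{p/2})^{-1/2}\right\}.
$$
*Hence $R_1(\mathcal A_p)\asymp R_1(\mathcal A_p^\uparrow)\asymp n^{-2/(p+4)}$, and $\hat m_B$ with $b\asymp n^{-2/(p+4)}$ attains this rate.*

The bias has the same order as for a twice differentiable function, although $m$ may be discontinuous at the boundary and the error is measured over the whole cube. The reason is that the bias has one sign, apart from a small shift of the argument. Its $L_1$ norm is then essentially its integral, which the beta kernel keeps small.

### 3.2 Comparison with a Fixed Bandwidth

The next theorem concerns linear smoothers whose weights obey the bounds that are standard for local polynomial estimators with a compactly supported kernel (cf. Tsybakov, 2009, Lemma 1.3).

**Theorem 4.** *Let $p$ be fixed and let Assumptions 1 and 2 hold. Let $\check m(\mathbf x)=\sum_iw_i(\mathbf x)Y_i$, where the weights do not depend on the responses. Suppose that there are a constant $L\ge1$ and a nonrandom $h=h(n)\in(0,1]$ such that, for each $\mathbf x$, with probability at least $1/2$,*
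$$
\sum_{i=1}^nw_i(\mathbf x)=1\quad\text{and}\quad|w_i(\mathbf x)|\le\frac{L}{nh^p}\mathbf 1\Big\{\max_j|X_{ij}-x_j|\le h\Big\}\ \text{ for all }i. \tag{2}
$$
*Then, whether or not $\check m$ is clipped,*
$$
\sup_{m\in\mathcal A_p^\uparrow}E\|\check m-m\|_1\ge c\,n^{-1/(p+2)}.
$$

Under diminishing returns, therefore, the varying shape of the beta kernel improves the worst-case $L_1$ risk by a power of $n$ relative to such smoothers.

## 4 Regression in a Growing Dimension

### 4.1 An Upper Bound

We now allow $p$ to depend on $n$, and strengthen Assumption 2.

**Assumption 2U.** $\mathbf X_i$ is uniformly distributed on $[0,1]^p$.

Let $E_j$ denote integration over the $j$th coordinate. For $S\subset\{1,\dots,p\}$ put
$$
m_S:=\prod_{j\in S}(I-E_j)\prod_{j\notin S}E_j\,m .
$$
Then $m=\sum_Sm_S$ is the orthogonal (Hoeffding) decomposition of $m$ into interactions. Diminishing returns limit the order of these interactions.

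**Theorem 5.** *For every $p\ge1$ and every $m\in\mathcal A_p$,*
$$
\sum_S|S|\,\|m_S\|_2^2\le4\sqrt p .
$$

This suggests expanding the product kernel around the uniform density and discarding the terms of order above $k$:
$$
\hat m_{B,k}(\mathbf x):=\frac1n\sum_{i=1}^nY_i\sum_{|S|\le k}\ \prod_{j\in S}\left\{K_{B(x_j,b)}(X_{ij})-1\right\}.
$$
For $k\ge p$ this is the sample average estimator $\hat g_B$ of HMP. The inner sum consists of elementary symmetric polynomials, so it can be evaluated in $O\{p(k+1)\}$ operations.

**Theorem 6.** *Let Assumptions 1 and 2U hold, with $n\ge8$ and $p\ge1$. Put $P:=\max\{p,\ln n\}$, $b:=P^{-2}$ and $k:=\lfloor\ln n/(14\ln P)\rfloor$. Then*
$$
\sup_{m\in\mathcal A_p}E\|\hat m_{B,k}-m\|_2^2\le C\,\frac{\sqrt p\,\ln P}{\ln n},
$$
*where $C$ depends only on $\sigma$.*

### 4.2 A Lower Bound

**Theorem 7.** *There are absolute constants $c$, $C_1$ and $n_0$ such that, under Assumptions 1 and 2U, for $n\ge n_0$ and $p\ge C_1\ln n$,*
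$$
R_2(\mathcal A_p^\uparrow)\ge c\min\left\{1,\frac{\sqrt p}{\ln n}\right\}.
$$
*The bound also holds for noiseless observations.*

Consequently, the minimax risk over either class tends to zero if $p=o\{(\ln n/\ln\ln n)^2\}$, and it stays bounded away from zero if $\liminf p/(\ln n)^2>0$. Equivalently, the sample size needed for a fixed small risk grows like $\exp(p^{1/2+o(1)})$. The two bounds differ by the factor $\ln P$, and we do not close this gap.

## 5 Conclusion

We have determined the minimax rates for regression under diminishing returns in every fixed dimension. Under squared error the hypothesis gives the same rate as joint concavity exactly when $p\le4$. Under absolute error, with a Lipschitz design density, it gives the rate of twice differentiable functions in every fixed dimension, and the beta kernel attains that rate. For a uniform design, consistent estimation remains possible until $p$ is close to $(\ln n)^2$. The logarithmic gap in Section 4, and dependent regressors in a growing dimension, remain open.

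## A Appendix

### A.1 Useful Lemmata

We use two elementary facts. A concave function $\phi:[0,1]\to[0,1]$ has total variation at most 2, and its slopes at $u$ are at most $1/\delta(u)$ in absolute value. A nonnegative concave function on an interval is at most twice its mean.

In Lemmata A1 and A2, $m$ is a function on $D:=(-1/2,3/2)^p$ that is concave and 2-Lipschitz in each coordinate. The distribution $\mu:=-\sum_j\partial_j^2m$ is then a nonnegative measure. It is obtained by integrating the curvature measures of $m$ along coordinate lines, so $\mu(D)\le C$. For a dyadic subcube $Q$ of $[0,1]^p$, let $h_Q$ be its side, let $2Q$ be its open concentric double, and put
$$
e(Q):=\min_{g\text{ multilinear}}\ \sup_Q|m-g| .
$$

**Lemma A1.** *For every dyadic subcube $Q$,*
$$
e(Q)\le C\min\{h_Q,\ h_Q^{2-p}\mu(2Q)\}.
$$

**Lemma A2.** *For every real $N\ge1$, there is a partition of $[0,1]^p$ into at most $CN^{1-\gamma_p}$ dyadic cubes with sides at least $cN^{-1/(p+2)}$, and there is a function $g$, multilinear on each of them, with $\|m-g\|_2^2\le CN^{-\gamma_p}$.*

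In the next two lemmata, $\theta_x$ has density $K_{B(x,b)}$, $\boldsymbol\theta_{\mathbf x}$ has density $\mathbb K_{B(\mathbf x,b)}$, and $Tv(\mathbf x):=Ev(\boldsymbol\theta_{\mathbf x})$.

**Lemma A3.** *For $0<b\le1$:*

*(i) $E\theta_x=x^*:=(x+b)/(1+2b)$ and $E(\theta_x-x)^2\le2b$;*

*(ii) $\int_0^1K_{B(x,b)}(u)\,dx\le1+b$ for every $u\in(0,1)$;*

*(iii) $\int_0^1\!\int_0^1K_{B(x,b)}^2(u)\,du\,dx\le19b^{-1/2}$.*

**Lemma A4.** *If $m\in\mathcal A_p$ and $pb\le1$, then*
$$
\|Tm-m\|_1\le9pb\quad\text{and}\quad\int E\{m(\boldsymbol\theta_{\mathbf x})-m(\mathbf x)\}^2d\mathbf x\le20pb .
$$

**Lemma A5** (Massart, 2007, Theorem 4.2). *Let $\mathbf Y\sim N(\mathbf s,\sigma^2I_n)$. Let $\{S_\iota\}$ be finitely many subspaces of $\mathbb R^n$, and let $x_\iota\ge0$ satisfy $\sum_\iota e^{-x_\iota}\le1$. Suppose that, for some $K>1$,*
$$
\mathrm{pen}(\iota)\ge K\sigma^2\big(\sqrt{\dim S_\iota}+\sqrt{2x_\iota}\big)^2 .
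$$
*If $\hat{\mathbf s}$ minimizes $\|\mathbf Y-\mathbf t\|^2+\mathrm{pen}(\iota)$ over $\iota$ and $\mathbf t\in S_\iota$, then*
$$
E\|\hat{\mathbf s}-\mathbf s\|^2\le C(K)\Big[\min_\iota\{\mathrm{dist}^2(\mathbf s,S_\iota)+\mathrm{pen}(\iota)\}+\sigma^2\Big].
$$

#### A.1.1 Proof of Lemma A1

The bound $Ch_Q$ follows by approximating $m$ with a constant. For the other bound, write $h=h_Q$.

Let $\Pi_j$ be the $L_2$ projection onto functions affine in $x_j$, taken over the $j$th side of $2Q$. Its $L_1$ operator norm is at most 4. On an interval $J$ of length $2h$, a concave $\phi$ differs from a supporting line at the midpoint by at most $h|\phi''|(J)$. Integrating over lines in direction $j$ gives
$$
\int_{2Q}|m-\Pi_jm|\le Ch^2\mu(2Q).
$$
The function $g:=\Pi_1\cdots\Pi_pm$ is multilinear, and
$$
v:=m-g=\sum_j\Pi_1\cdots\Pi_{j-1}(m-\Pi_jm).
$$
Hence the mean $M$ of $|v|$ over $2Q$ is at most $Ch^{2-p}\mu(2Q)$.

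The function $v$ is concave in each coordinate. Let $\mathbf x\in Q$. By Jensen's inequality, applied $p$ times, $v(\mathbf x)$ is at least the mean of $v$ over $\mathbf x+(-h/2,h/2)^p\subset2Q$. Thus $v\ge-2^pM$ on $Q$.

Now $v+2^pM$ is nonnegative and coordinate-wise concave on $Q$. Applying the second elementary fact $p$ times shows that it is at most $2^p$ times its mean over $Q$. That mean is at most $2^{p+1}M$. Therefore $\sup_Q|v|\le CM$. ■

#### A.1.2 Proof of Lemma A2

Call $Q$ *heavy* if $e(Q)>(Nh_Q^p)^{-1/2}$. By the first bound of Lemma A1, heavy cubes have $h_Q\ge h_1:=cN^{-1/(p+2)}$.

Starting from $[0,1]^p$, split cubes as long as they are heavy. If there are $H$ heavy cubes, the resulting partition has at most $1+2^pH$ cells. No cell is heavy, so the best multilinear approximation on a cell contributes at most $1/N$ to the squared $L_2$ error. It remains to show that $H\le CN^{1-\gamma_p}$.

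By Lemma A1, a heavy cube of side $h$ has $\mu(2Q)\ge cN^{-1/2}h^{p/2-2}$. A point lies in at most $2^p$ doubles of cubes of a given side. The number of heavy cubes of side $h$ is therefore at most
$$
C\min\{h^{-p},\ N^{1/2}h^{2-p/2}\}. \tag{A1}
$$

**For $p\le3$.** The two terms in (A1) balance at $h=N^{-1/(p+4)}$, and the bound decays geometrically on both sides of this value. Summing over dyadic $h$ gives $H\le CN^{p/(p+4)}$.

**For $p\ge5$.** Summing the second term over dyadic $h\ge h_1$ gives $H\le CN^{1/2}h_1^{2-p/2}\le CN^{(p-1)/(p+2)}$.

**For $p=4$.** Summing (A1) would lose a logarithm, so we count all scales at once. Put $a(Q):=h_Q^2e(Q)$, so that $a(Q)\le C\mu(2Q)$. Because $e$ increases under inclusion,
$$
a(\hat Q)\ge4^sa(Q')\quad\text{if }\hat Q\text{ is the ancestor of }Q'\text{ that is }s\text{ generations larger}. \tag{A2}
$$
Let $\nu(t)$ be the number of dyadic cubes with $h_Q\ge h_1$ and $a(Q)>t$. There are finitely many cubes with $h_Q\ge h_1$, so $\nu^*:=\sup_{t>0}t\nu(t)$ is finite.

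Say that a cube $Q$ counted by $\nu(t)$ is of type I if some cube $\hat Q$ of the same side satisfies $2\hat Q\cap2Q\neq\emptyset$ and $a(\hat Q)>256t$. Otherwise it is of type II. There are at most $81\,\nu(256t)$ cubes of type I.

Suppose that $Q$ and $Q'$ are of type II, that $2Q\cap2Q'\ne\emptyset$, and that $Q'$ is at least four generations smaller than $Q$. Let $\hat Q$ be the ancestor of $Q'$ with side $h_Q$. Then $2\hat Q\supset2Q'$, and $a(\hat Q)>256t$ by (A2). This makes $Q$ of type I, a contradiction.

Hence each point lies in at most $4\cdot2^4$ doubles of type II cubes. Each such cube has $\mu(2Q)\ge ct$, so there are at most $C/t$ of them. We obtain
$$
t\nu(t)\le\tfrac{81}{256}\nu^*+C,
$$
and thus $\nu^*\le2C$. Finally, $H=\nu(N^{-1/2})\le CN^{1/2}$. ■

#### A.1.3 Proof of Lemma A3

Put $N:=1/b\ge1$. The variable $\theta_x$ has mean $x^*$, and $|x^*-x|\le b$. Its variance is
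$$
\frac{(Nx+1)\{N(1-x)+1\}}{(N+2)^2(N+3)}\in\left[\frac{bx(1-x)}{36},\ \frac b4\right].
$$
This gives (i).

A log-concave density on the line is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). Hence
$$
\int K_{B(x,b)}^2(u)\,du\le6\{bx(1-x)\}^{-1/2},
$$
and (iii) follows because $6\pi<19$.

For (ii), we use the neo-classical inequality of Hara and Hino (2010). It states that, for $0<\alpha\le1$, a positive integer $l$ and $y,z\ge0$,
$$
\alpha\sum_{i=0}^l\binom{\alpha l}{\alpha i}y^{\alpha i}z^{\alpha(l-i)}\le(y+z)^{\alpha l},
$$
with binomial coefficients defined through the gamma function. Take $y=u$, $z=1-u$ and $\alpha=N/l$, and let $l\to\infty$. The left-hand side is a Riemann sum, so
$$
\int_0^N\binom Ntu^t(1-u)^{N-t}\,dt\le1 .
$$
Since $K_{B(x,b)}(u)=(N+1)\binom N{Nx}u^{Nx}(1-u)^{N-Nx}$, (ii) follows. ■

#### A.1.4 Proof of Lemma A4

Let $\mathbf x^*:=(x_1^*,\dots,x_p^*)$. Jensen's inequality, applied to each coordinate, gives $Tm(\mathbf x)\le m(\mathbf x^*)$.

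The function $\kappa(\mathbf u):=\int\mathbb K_{B(\mathbf x,b)}(\mathbf u)\,d\mathbf x$ integrates to one. By Lemma A3(ii), $\kappa\le\beta:=(1+b)^p$. Since $0\le m\le1$,
$$
\int Tm=\beta\int m-\int(\beta-\kappa)m\ \ge\ \beta\int m-(\beta-1).
$$
A change of variables gives $\int m(\mathbf x^*)\,d\mathbf x\le(1+2b)^p\int m$. Therefore
$$
\int|Tm(\mathbf x)-m(\mathbf x^*)|\,d\mathbf x\le(1+2b)^p-1\le(e^2-1)pb .
$$

For each $t$, the points $x$ for which $t$ lies between $x$ and $x^*$ form a set of length at most $b$. Hence $\int_0^1|\phi(x^*)-\phi(x)|\,dx\le2b$ for every $\phi$ of total variation at most 2. Changing one coordinate at a time gives
$$
\int|m(\mathbf x^*)-m(\mathbf x)|\,d\mathbf x\le2pb .
$$
This proves the first claim.

The second integral in the lemma equals
$$
\int\{T(m^2)-m^2\}-2\int m\,(Tm-m),
$$
which is at most $(\beta-1)+18pb\le20pb$. ■

### A.2 Proof of Theorem 1

The upper bound is Theorem 2, so we prove the lower bounds for $\mathcal A_p^\uparrow$. Let $1/h$ be a positive integer, let $w\in\{1,h\}$, and define
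$$
\Psi(s):=p+1+2s-\sqrt{w^2+(s-p/2)^2},\qquad 0\le s\le p .
$$
Then $\Psi$ is concave, $0\le\Psi\le4p$ and $\Psi'\ge1$. Moreover, $\Psi''(s)\le-c/w$ when $|s-p/2|\le pw$.

Let $\mathcal Q$ be the set of cubes of the grid with mesh $h$ that lie in the slab $|\sum_jx_j-p/2|\le pw$. For $w=1$ it contains every grid cube. For $w=h$ it contains every grid cube that meets the hyperplane $\sum_jx_j=p/2$. In both cases $|\mathcal Q|\ge cwh^{-p}$.

Fix a nonzero smooth function $\psi$ with $0\le\psi\le1$ and compact support in $(0,1)^p$. Let $\mathbf z_Q$ be the lower corner of $Q$. For $\omega\in\{0,1\}^{\mathcal Q}$ put
$$
m_\omega(\mathbf x):=\frac1{5p}\left\{\Psi\Big(\sum_jx_j\Big)+c_1\frac{h^2}w\sum_{Q\in\mathcal Q}\omega_Q\,\psi\Big(\frac{\mathbf x-\mathbf z_Q}h\Big)\right\}. \tag{A3}
$$
The perturbation inside the braces is at most $c_1$. Its first derivatives are $O(c_1)$ and its second derivatives are $O(c_1/w)$. Hence $m_\omega\in\mathcal A_p^\uparrow$ for a small $c_1$ that depends only on $p$.

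Changing one entry of $\omega$ changes the law of the sample by a Kullback-Leibler divergence of at most $Cnh^p(h^2/w)^2$. It changes $m_\omega$ on one cube, by at least $ch^p(h^2/w)^q$ in the $q$th power of the $L_q$ norm. When the divergence is bounded, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives
$$
R_q(\mathcal A_p^\uparrow)\ge c\,|\mathcal Q|\,h^p(h^2/w)^q\ge c\,w\,(h^2/w)^q .
$$
The choice $w=1$ and $1/h=\lceil n^{1/(p+4)}\rceil$ yields $R_q\ge cn^{-2q/(p+4)}$. The choice $w=h$ and $1/h=\lceil n^{1/(p+2)}\rceil$ yields $R_2\ge cn^{-3/(p+2)}$. ■

### A.3 Proof of Corollary 1

By the Varshamov-Gilbert bound, the family (A3) contains $\exp(cwh^{-p})$ functions whose squared $L_2$ distances are at least $cw(h^2/w)^2$. Taking $w=1$ for $p\le4$, and $w=h$ for $p\ge5$, gives the lower bound.

For the upper bound we pass from local to global entropy, as in Yang and Barron (1999). Take $f\equiv1$ and $\sigma=1$. Suppose that $M$ members of $\mathcal A_p$ are $\epsilon$-separated and lie in a ball of radius $2\epsilon$, where $\epsilon\le1$. By Theorem 2 and Markov's inequality, $n=\lceil C\epsilon^{-2/\gamma_p}\rceil$ observations identify the true member with probability at least $1/2$.

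The pairwise divergences are at most $8n\epsilon^2$. Fano's inequality therefore gives
$$
\ln M\le2(8n\epsilon^2+\ln2)\le C\epsilon^{2-2/\gamma_p}.
$$
Thus $\ln N(\epsilon,\mathcal A_p)\le\ln N(2\epsilon,\mathcal A_p)+C\epsilon^{2-2/\gamma_p}$. Iterating this bound completes the proof, since $2/\gamma_p-2=\max\{p/2,2(p-1)/3\}$. ■

### A.4 Proof of Theorem 2

The risk is at most one, so we may assume that $n$ is large. Write $\gamma=\gamma_p\le4/5$ and $\|v\|_n^2:=n^{-1}\sum_iv(\mathbf X_i)^2$. The proof has three steps.

**Step 1: approximation.** The concentric double of a side $W$ of a basic box stays at distance at least $|W|/2$ from $\{0,1\}$. Hence, when a basic box $B$ is mapped affinely onto the unit cube, $m$ becomes a function to which Lemma A2 applies.

If $|B|\ge n^{-9/10}$, apply that lemma with $N=n|B|\ge n^{1/10}$. It gives at most $C(n|B|)^{1-\gamma}$ cells, and a squared error on $B$ of at most $C(n|B|)^{1-\gamma}/n$. The cells have volume at least $cN^{2/(p+2)}/n$, which exceeds $(\ln n)^2/n$.

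On all other basic boxes, put $g=0$ and make no split. Note that $\sum_B|B|^s<\infty$ for every $s>0$. The total volume of these boxes is therefore at most
$$
n^{-81/100}\sum_B|B|^{1/10}\le Cn^{-\gamma},
$$
and at most $C(\ln n)^p$ of them are large enough to be cells.

Summing over $B$, we obtain an admissible $\mathcal P$ and a nonrandom $g\in\mathcal S(\mathcal P)$ with
$$
\|g-m\|_2^2+|\mathcal P|/n\le Cn^{-\gamma}. \tag{A4}
$$

**Step 2: the empirical norm.** An admissible partition is described by one bit for each node of its forest, recording whether that node is split. This is a prefix code of length at most $2|\mathcal P|$, so $\sum_{\mathcal P}e^{-2|\mathcal P|}\le1$.

We have $\dim\mathcal S(\mathcal P)\le2^p|\mathcal P|$ and $(2^{p/2}+2)^2\le6\cdot2^p$. Hence Lemma A5 applies to (1), conditionally on the design, with $x_{\mathcal P}=2|\mathcal P|$ and $K=4/3$. Since $E\|g-m\|_n^2\le C_0\|g-m\|_2^2$, (A4) gives
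$$
E\|\hat g-m\|_n^2+E\|g-m\|_n^2\le Cn^{-\gamma}. \tag{A5}
$$

**Step 3: the integrated norm.** At most $2n$ boxes $Q$ occur as cells of admissible partitions. For each of them, consider the $2^p$ *corner boxes* obtained by shrinking $Q$ toward one of its vertices by the factor $1/(4p)$.

Let $\Omega$ be the event that every such corner box contains at least $cn|Q|$ design points. For small $c$, the Chernoff bound gives
$$
\Pr(\Omega^c)\le Cn\,e^{-c(\ln n)^2}.
$$

A multilinear function $v$ attains $\sup_Q|v|$ at a vertex. In coordinates rescaled to $Q$, its partial derivatives are at most $2\sup_Q|v|$ in absolute value. Hence $|v|\ge\sup_Q|v|/2$ on the corner box at that vertex. On $\Omega$, therefore,
$$
\int_Qv^2\le\frac Cn\sum_{\mathbf X_i\in Q}v(\mathbf X_i)^2 .
$$

The function $\hat g-g$ is multilinear on each cell of the common refinement of two admissible partitions, and this refinement is again admissible. Thus $\|\hat g-g\|_2^2\le C\|\hat g-g\|_n^2$ on $\Omega$. Clipping cannot increase the error, and it bounds the error by one on $\Omega^c$. The theorem now follows from (A4), (A5) and the triangle inequality. ■

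### A.5 Proof of Theorem 3

Put $Z(\mathbf x):=\hat g_B(\mathbf x)-m(\mathbf x)\hat f_B(\mathbf x)$, and note that $E\hat f_B=Tf\ge1/C_0$. Considering separately the cases $\hat f_B\ge1/(2C_0)$ and $\hat f_B<1/(2C_0)$ gives
$$
|\hat m_B-m|\le2C_0\big(|Z|+|\hat f_B-E\hat f_B|\big).
$$
By Lemma A3(iii), the integrated variances of $Z$ and of $\hat f_B$ are at most $C/(nb^{p/2})$. Moreover,
$$
EZ(\mathbf x)=f(\mathbf x)\{Tm(\mathbf x)-m(\mathbf x)\}+E\big[\{m(\boldsymbol\theta_{\mathbf x})-m(\mathbf x)\}\{f(\boldsymbol\theta_{\mathbf x})-f(\mathbf x)\}\big].
$$
The first term has $L_1$ norm at most $Cb$ by Lemma A4. For the second, Assumption 3, the Cauchy-Schwarz inequality and Lemmata A3(i) and A4 give the bound $C(20pb)^{1/2}(2pb)^{1/2}$.

This proves the inequality. The statement about $R_1$ follows from Theorem 1. ■

### A.6 Proof of Theorem 4

It suffices to treat the clipped estimator. Given the design, $\check m(\mathbf x)$ is normally distributed.

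First take $m\equiv1/2$. By Markov's inequality, with probability at least $1/4$, (2) holds and at most $4C_0n(2h)^p$ weights are nonzero. Since the weights sum to one, $\sum_iw_i^2\ge c/(nh^p)$ on this event. The risk is therefore at least $c\min\{1,(nh^p)^{-1/2}\}$.

Next take $m(\mathbf x)=\min\{1,x_1/\epsilon\}$ with $\epsilon:=h/(2^{p+3}C_0L)$. Fix $\mathbf x$ with $x_1\le\epsilon/2$, so that $m(\mathbf x)\le1/2$. Let $N'$ be the number of design points with $X_{i1}<\epsilon$ and $\max_j|X_{ij}-x_j|\le h$. Then $E\{LN'/(nh^p)\}\le1/16$.

With probability at least $1/4$, (2) holds and $LN'/(nh^p)\le1/4$. On this event the conditional mean of $\check m(\mathbf x)$ is at least $3/4$. The error then exceeds $1/4$ with conditional probability at least $1/2$. Integrating over $x_1\le\epsilon/2$ shows that the risk is at least $ch$.

The larger of the two bounds is at least $cn^{-1/(p+2)}$. ■

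### A.7 Proof of Theorem 5

Let $\phi:[0,1]\to[0,1]$ be concave, and let $U$ be uniform on $[0,1]$. Put $v:=\phi-\phi(1/2)$. Integration by parts gives
$$
\int_0^{1/2}v^2=-2\int_0^{1/2}uvv',\qquad\text{so that}\qquad\int_0^{1/2}v^2\le4\int_0^{1/2}u^2\phi'^2 .
$$
The same argument applies on $[1/2,1]$. With $w(u):=u^2(1-u)^2\ge\delta(u)^2/4$, we obtain
$$
\mathrm{Var}\,\phi(U)\le16\int w\,\phi'^2 .
$$

The function $\chi:=(1-\phi)^2$ satisfies $\chi''\ge2\phi'^2$ in the sense of measures on $(0,1)$. Also, $w''=2\ell$, where $\ell(u):=6u^2-6u+1$. Integrate by parts twice. The boundary terms vanish, because $|\chi'|\le2/\delta$ and both $w/\delta$ and $w'$ tend to zero at the endpoints. Hence
$$
\mathrm{Var}\,\phi(U)\le8\int w\,d\chi'=16\int\ell\,(1-\phi)^2 .
$$

Apply this inequality in each coordinate of $m$. The variables $\ell(X_j)$ are independent, with mean $0$ and variance $1/5$. Therefore
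$$
\begin{aligned}
\sum_S|S|\,\|m_S\|_2^2=\sum_j\|m-E_jm\|_2^2
&\le16\,E\Big[\big\{(1-m(\mathbf X))^2-\tfrac12\big\}\sum_j\ell(X_j)\Big]\\
&\le8\sqrt{p/5}\le4\sqrt p .\qquad\blacksquare
\end{aligned}
$$

### A.8 Proof of Theorem 6

Let $T_j$ denote beta kernel smoothing in the $j$th coordinate. Since $T_jE_j=E_j$, we have $T_j-E_j=T_j(I-E_j)$. It follows that
$$
E\hat m_{B,k}=T\sum_{|S|\le k}m_S .
$$
By Jensen's inequality and Lemma A3(ii), $\|Tv\|_2^2\le(1+b)^p\|v\|_2^2\le e\|v\|_2^2$. Since $|Tm-m|\le1$, Lemma A4 and Theorem 5 give
$$
\|E\hat m_{B,k}-m\|_2^2\le2\|Tm-m\|_1+2e\sum_{|S|>k}\|m_S\|_2^2\le\frac{18}P+\frac{8e\sqrt p}{k+1}.
$$

As functions of $\mathbf u$, the products $\prod_{j\in S}\{K_{B(x_j,b)}(u_j)-1\}$ are orthogonal for distinct $S$. By Lemma A3(iii), the integrated variance is thus at most
$$
\frac{1+\sigma^2}n\sum_{|S|\le k}(19P)^{|S|}\le\frac{1+\sigma^2}n(1+19P^2)^k\le\frac{1+\sigma^2}nP^{7k}\le\frac{1+\sigma^2}{\sqrt n},
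$$
where we used $P\ge2$. The claim follows from $k+1\ge\ln n/(14\ln P)$ and $P\ge\ln n$. ■

### A.9 Proof of Theorem 7

We place a prior on $\mathcal A_p^\uparrow$ and bound the Bayes risk from below. Put
$$
c_0:=1/3456,\qquad C_1:=4/c_0,\qquad\alpha:=\frac{2\ln n}{c_0p}\le\frac12 .
$$

**Step 1: the prior.** Let $\pi$ be the law of a vector $\mathbf s\in\{0,1\}^p$ with independent Bernoulli$(\alpha)$ entries. Define
$$
\ell_0(u):=\frac{1+u}{1+(1-\alpha)u},\qquad\ell_1(u):=\frac1{1+(1-\alpha)u},
$$
so that $(1-\alpha)\ell_0+\alpha\ell_1=1$. Put
$$
V(\mathbf x):=\prod_j\ell_0(x_j),\qquad V_{\mathbf s}(\mathbf x):=\prod_j(1+x_j)^{s_j},\qquad\Lambda_{\mathbf s}:=\frac V{V_{\mathbf s}}=\prod_j\ell_{s_j}(x_j),
$$
and $\bar\Lambda_{\mathbf s}:=\int\Lambda_{\mathbf s}$. Then $\sum_{\mathbf s}\pi_{\mathbf s}\Lambda_{\mathbf s}(\mathbf x)=1$ for every $\mathbf x$, and $\Lambda_{\mathbf s}\le2^p$. The functions $V$ and $V_{\mathbf s}$ are positive, and they are nondecreasing and concave in each coordinate.

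Since $0\le\ln\ell_0\le\alpha$, the variance of $\ln V(\mathbf X)$ is at most $p\alpha^2/4$. By Chebyshev's inequality, an interval of length $2\alpha\sqrt p$ carries at least $3/4$ of its law. This interval is covered by at most $1+3\alpha\sqrt p$ intervals of length $\ln2$. Hence there is $A>0$ such that $G:=\{\mathbf x:1/2\le AV(\mathbf x)\le1\}$ satisfies
$$
|G|\ge\frac3{4(1+3\alpha\sqrt p)}\ge c\min\left\{1,\frac{\sqrt p}{\ln n}\right\}\ge\frac c{\sqrt{\ln n}}. \tag{A6}
$$

Let $\lambda$ be the product of $\pi$ and Lebesgue measure, restricted to the pairs $(\mathbf s,t)$ with $2n\bar\Lambda_{\mathbf s}\le t\le2^p$. Let $\Xi$ be a Poisson process with intensity $\lambda$, independent of the design and the errors. Define
$$
m_\Xi:=\min\Big\{1,\ AV,\ \min_{(\mathbf s,t)\in\Xi}AtV_{\mathbf s}\Big\}.
$$
The class of nonnegative, nondecreasing, coordinate-wise concave functions is closed under minima, so $m_\Xi\in\mathcal A_p^\uparrow$.

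**Step 2: active pairs.** Call $(\mathbf s,t)$ *active* at $\mathbf x$ if $t<\Lambda_{\mathbf s}(\mathbf x)$, and *strongly active* if $t\le\Lambda_{\mathbf s}(\mathbf x)/2$. Only active pairs can affect $m_\Xi(\mathbf x)$, and they have $\lambda$-measure at most one. By Markov's inequality, each pair is active on a set of volume at most $1/(2n)$.

Let $\nu(\mathbf x)\le1/2$ be the $\lambda$-measure of the pairs that are strongly active at $\mathbf x$. Then
$$
\nu(\mathbf x)=\frac12-\sum_{\mathbf s}\pi_{\mathbf s}\min\Big\{\frac{\Lambda_{\mathbf s}(\mathbf x)}2,\ 2n\bar\Lambda_{\mathbf s}\Big\}
\ge\frac12-\sqrt n\sum_{\mathbf s}\pi_{\mathbf s}\{\Lambda_{\mathbf s}(\mathbf x)\bar\Lambda_{\mathbf s}\}^{1/2}.
$$
Write $\bar\ell_i:=\int\ell_i$. The integral of the last sum over the cube equals $\rho^p$, where
$$
\rho:=(1-\alpha)\,\bar\ell_0^{1/2}\int\ell_0^{1/2}+\alpha\,\bar\ell_1^{1/2}\int\ell_1^{1/2}.
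$$
For uniform $U$ we have
$$
\bar\ell_i^{1/2}\int\ell_i^{1/2}\le\bar\ell_i-\tfrac12\mathrm{Var}\,\ell_i^{1/2}(U).
$$
The derivative of $\ell_1^{1/2}$ is at most $-1/12$, so $\mathrm{Var}\,\ell_1^{1/2}(U)\ge1/1728$. Therefore $\rho\le1-c_0\alpha$ and $\rho^p\le n^{-2}$. By (A6), for $n\ge n_0$,
$$
\int_G\nu\ \ge\ \frac{|G|}2-n^{-3/2}\ \ge\ \frac{|G|}4 . \tag{A7}
$$

**Step 3: the Bayes risk.** Fix $\mathbf x\in G$, and condition on the design and the errors. Let $\mathcal U$ be the set of pairs that are active at some $\mathbf X_i$. The observations depend on $\Xi$ only through $\Xi\cap\mathcal U$, which is independent of $\Xi\setminus\mathcal U$.

Let $\nu'\le1/2$ be the $\lambda$-measure of the pairs outside $\mathcal U$ that are strongly active at $\mathbf x$. Each pair lies in $\mathcal U$ with probability at most $1/2$, so $E\nu'\ge\nu(\mathbf x)/2$.

With probability at least $e^{-1}$, no point of $\Xi\cap\mathcal U$ is active at $\mathbf x$. Given any such configuration $\Xi\cap\mathcal U$:

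- $m_\Xi(\mathbf x)=AV(\mathbf x)$ with probability at least $e^{-1}$;
- $m_\Xi(\mathbf x)\le AV(\mathbf x)/2$ with probability at least $1-e^{-\nu'}\ge\nu'/2$.

The values in these two cases differ by at least $1/4$, whereas the estimate $\hat m(\mathbf x)$ is already fixed. Since $\nu'/2<e^{-1}$, every estimator satisfies
$$
\Pr\{|\hat m(\mathbf x)-m_\Xi(\mathbf x)|\ge1/8\}\ge\frac{E\nu'}{2e}\ge\frac{\nu(\mathbf x)}{4e}.
$$
Integrating over $G$ and using (A7) gives
$$
E\|\hat m-m_\Xi\|_2^2\ge\frac{|G|}{1024e}.
$$
Together with (A6), this proves the theorem. The argument is unchanged if $\sigma=0$. ■
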